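# When Is the Plug-in Interval Abstraction of an Unknown Stochastic System Sound?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. (2024) abstract an unknown stochastic system into an interval Markov decision process (IMDP) by minimising and maximising a kernel estimate over each grid cell. The intervals make no allowance for sampling error. We ask whether the resulting bounds on the satisfaction probability are correct anyway. For smooth positive transition densities and reach-avoid specifications of horizon at least two, they are, provided that the grid is not too fine. We determine the critical grid size for undersmoothed bandwidths, and its exact constant in a range that includes Scott's rule in dimension $d\le3$. With $n$ samples and smoothness $s\in\{1,2\}$, suitably tuned bounds have the minimax width $(\log n/n)^{s/(2s+d)}$, up to logarithms when $(s,d)=(2,1)$. In contrast, an IMDP whose intervals contain the true transition probabilities cannot beat the width $(\log n/n)^{s/(2s+2d)}$, whatever the partition, estimator or sampling rule.

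## 1 INTRODUCTION

Verification by interval abstraction usually rests on one argument. If every true transition probability lies in its interval, then the true satisfaction probability lies between the two values computed on the IMDP. For an unknown system, this argument calls for a confidence interval around each transition probability.

The non-parametric construction of Zhang et al. (2024, Section 4.2) does not fit this argument. Its intervals record only how an estimated density varies within a cell, and they shrink to points as the grid is refined. It is therefore natural to ask whether its bounds ever hold for the true system.

The main contribution of this paper is to show that they do, and that they can be tighter than the usual argument permits. The reason is the noise in the derivative of the kernel estimator, the quantity that Zhang et al. control when estimating the Lipschitz constant (LC). This noise widens every interval. The widths add up across successor cells, while the estimation errors largely cancel.

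Section 3 finds the grid size at which the first effect overtakes the second. Section 4 proves that insisting on correct intervals has a polynomial cost. For densities with one bounded derivative, it raises the number of samples needed for accuracy $\epsilon$ from order $\epsilon^{-2-d}\log(1/\epsilon)$ to $\epsilon^{-2-2d}\log(1/\epsilon)$. Section 5 gives two examples. The proofs are in the supplementary material.

**Related Work.** IMDPs go back to Givan et al. (2000) and are used as abstractions by Lahijanian et al. (2015). Badings et al. (2023) obtain statistically valid intervals from samples. Gracia et al. (2024) observe that such abstractions can be loose, and Gracia and Lahijanian (2026) show that a standard IMDP construction need not converge under refinement. These observations concern particular constructions, whereas our lower bound covers all of them on a black-box smoothness class.

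The closest work is Zhang and Soudjani (2026), who prove the rate $n^{-1/(3+d)}$ for the transition probabilities of the plug-in abstraction under bounds on third derivatives. We additionally assume a positive density, and obtain faster rates for the satisfaction probability with fewer derivatives and no added error term.

It is known that an ambiguity set can give valid bounds without containing the true model (Lam, 2019; Petrik and Russel, 2019), although those sets are calibrated for the purpose. Concentrating only along the true value function is standard in reinforcement learning (Azar et al., 2013). Using the range of noisy estimates as a confidence interval is the idea behind the HulC (Kuchibhotla et al., 2024). The two rates above are classical sup-norm rates in dimensions $d$ and $2d$ (Stone, 1982), and maxima of kernel noise were analysed by Bickel and Rosenblatt (1973). To our knowledge, the soundness threshold and the lower bound for IMDPs are new.

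## 2 PRELIMINARIES

### 2.1 Problem Formulation

An autonomous system moves from $x\in[0,1]^d$ to $Y\in\mathbb R^d$ with unknown conditional density $f(y|x)$.

**Assumption 1.** Fix an integer $s\ge1$ and constants $0<c_f<1/2<C_f$. On $[0,1]^{2d}$, we have $f\ge c_f$, and the partial derivatives of $f$ of orders $0,\dots,s$ are continuous and bounded by $C_f$.

We denote this class by $\mathcal F_s$. The LC of $f$ is $L=\max_l\sup_{[0,1]^{2d}}|\partial_{x_l}f|$.

Let $S$ be a cube with closure in $(0,1)^d$, divided into finitely many equal cubes called *blocks*. These cubes and all grid cells are half-open. The destination $D$, the avoid region $O$ and the remaining region $R$ partition $\mathbb R^d$. Each meets $S$ in a nonempty union of blocks, and $O$ contains the exterior of $S$. The probability $V_k(x)$ of satisfying $\neg O\,\mathcal U^{\le k}D$ from $x$ obeys
$$V_0=\mathbf 1_D,\qquad V_t(x)=\mathbf 1_D(x)+\mathbf 1_R(x)\int V_{t-1}(y)f(y|x)\,dy .$$
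Positive constants $c,C$ may change from line to line. They depend on $d$, the blocks and the constants in the assumptions, and also on $k$ in statements that fix $k$.

### 2.2 IMDP Verification

An IMDP abstraction consists of a finite measurable partition $Q$ refining $\{D,O,R\}$, and intervals $[P_{lo}(q,q'),P_{up}(q,q')]$ for cells $q\subset R$ and $q'\in Q$. Let $\Theta_q\neq\emptyset$ be the set of distributions on $Q$ that respect the intervals at $q$. For $q\subset R$, put
$$P^t_{up}(q)=\max_{\theta\in\Theta_q}\theta\cdot P^{t-1}_{up},\qquad P^t_{lo}(q)=\min_{\theta\in\Theta_q}\theta\cdot P^{t-1}_{lo}.$$
Both vectors equal $1$ on $D$ and $0$ on $O$, and they vanish on $R$ at $t=0$. The case $k=\infty$ is defined by monotone limits.

**Definition 2.1.** The IMDP *contains* $f$ if
$$P_{lo}(q,q')\le\int_{q'}f(y|x)\,dy\le P_{up}(q,q')\qquad\text{for all }x\in q\subset R,\ q'\in Q.$$
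It is *sound at horizon $k$* if $P^k_{lo}(q)\le V_k(x)\le P^k_{up}(q)$ for all $q$ and all $x\in q$. Its *gap* is $\mathrm{gap}_k=\max_q\,(P^k_{up}(q)-P^k_{lo}(q))$.

Containment implies soundness, by induction on $k$. We use two further standard facts. If every feasible distribution gives mass at least $p\ge0$ to $D$, then subtracting the two recursions gives
$$\mathrm{gap}_t\le(1-p)\,\mathrm{gap}_{t-1}+\max_q\sum_{q'}\big(P_{up}(q,q')-P_{lo}(q,q')\big).\tag{1}$$
For $r_j^\pm\ge0$ and $v_j\in[0,1]$, linear programming duality gives
$$\max\Big\{u\cdot v:-r_j^-\le u_j\le r_j^+,\ \sum_ju_j=0\Big\}=\min_{\lambda\in[0,1]}\sum_j\big[r_j^+(v_j-\lambda)_++r_j^-(\lambda-v_j)_+\big].\tag{2}$$

### 2.3 IMDP Based on Non-parametric Estimation

Draw independent pairs $(X_i,Y_i)$, $i\le n$, with $X_i$ uniform on $[0,1]^d$ and $Y_i\sim f(\cdot|X_i)$. Let $\phi$ be the standard Gaussian density on $\mathbb R^d$, and $\phi_h=h^{-d}\phi(\cdot/h)$. The kernel estimator is
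$$\hat f(y|x)=\sum_iw_i(x)\,\phi_{h_{\mathsf y}}(y-Y_i),\qquad w_i(x)=\frac{\phi_{h_{\mathsf x}}(x-X_i)}{\sum_{i'}\phi_{h_{\mathsf x}}(x-X_{i'})}.$$
Divide every block, including those in $D$ and $O$, into cells of side $\delta$. The exterior of $S$ is one further cell. The *plug-in IMDP* of Zhang et al. (2024) has
$$P_{lo}(q,q')=\inf_{x\in q}\int_{q'}\hat f(y|x)\,dy,\qquad P_{up}(q,q')=\sup_{x\in q}\int_{q'}\hat f(y|x)\,dy .$$

## 3 SOUNDNESS OF THE PLUG-IN IMDP

### 3.1 The Critical Grid Size

Throughout this section, $s\in\{1,2\}$ and the tuning parameters are deterministic sequences that satisfy the following condition.

**Assumption 2.** For some fixed $\eta>0$,
$$h_{\mathsf x}\le n^{-\eta},\qquad nh_{\mathsf x}^d\ge n^{\eta},\qquad h_{\mathsf y}\le h_{\mathsf x}/\eta,\qquad 1/n\le\delta\le h_{\mathsf y}/\log n .$$

Define
$$\sigma=\sqrt{\frac{\log n}{nh_{\mathsf x}^d}},\qquad W=\frac{\delta}{h_{\mathsf x}}\min\Big\{1,\ (nh_{\mathsf x}^dh_{\mathsf y}^d)^{-1/2}\Big\}.$$
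The first quantity is the order of the largest sampling error in one step of the recursion. The second is the order of the total interval width created by noise.

**Theorem 3.1 (Soundness).** There is a constant $C_1$ such that, for large $n$ and every $f\in\mathcal F_s$, the following hold with probability at least $1-1/n$.

**(a)** The plug-in IMDP has $\mathrm{gap}_k\le C_1(W+\delta)$ for all $k\le\infty$.

**(b)** If $W\ge C_1(\sigma+h_{\mathsf x}^s)$, it is sound at every horizon $2\le k\le\infty$.

**Theorem 3.2 (Failure on Fine Grids).** For every finite $k\ge1$ there is $c_1>0$ with the following property. If $f\in\mathcal F_s$ is fixed and $W+L\delta+h_{\mathsf x}^s\le c_1\sigma$, then the probability that the plug-in IMDP is sound at horizon $k$ tends to zero.

**Remark.** We have $W/\sigma=\delta/\delta_n$, where
$$\delta_n=h_{\mathsf x}\sqrt{\log n}\,\max\big\{h_{\mathsf y}^{d/2},\ (nh_{\mathsf x}^d)^{-1/2}\big\}.$$
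The class $\mathcal F_s$ includes densities with $L=0$. Hence, when $h_{\mathsf x}^s=o(\sigma)$, soundness holds throughout the class for $\delta\ge C\delta_n$ and fails for some member when $\delta\le c\delta_n$.

**Corollary 3.3 (Optimal Width).** Let $(s,d)\ne(2,1)$, and choose
$$h_{\mathsf x}=(\log n/n)^{1/(2s+d)},\qquad h_{\mathsf y}=h_{\mathsf x}/\sqrt{\log n},\qquad 2C_1\delta_n\le\delta\le4C_1\delta_n .$$
For large $n$ and every $f\in\mathcal F_s$, with probability at least $1-1/n$, the plug-in IMDP is sound at all horizons $2\le k\le\infty$ and
$$\mathrm{gap}_k\le C(\log n/n)^{s/(2s+d)}.$$
For $(s,d)=(2,1)$, the same holds with $h_{\mathsf y}=h_{\mathsf x}^2\log^4n$ and an extra factor $\log^{5/2}n$ in the gap.

### 3.2 The Exact Threshold

Let $Z$ be standard normal, and put
$$\tau^2=\frac1{2(4\pi)^d\,nh_{\mathsf x}^{d+2}h_{\mathsf y}^d},\qquad G(x,y)=\sum_{l=1}^d\mathbb E\Big|\partial_{x_l}f(y|x)+\tau\sqrt{f(y|x)}\,Z\Big| .$$
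Here $\tau^2f$ is the asymptotic variance of $\partial_{x_l}\hat f$. For $x\in R$, define
$$\rho_t(x)=\min_{\lambda\in[0,1]}\Big\{\int_SG(x,y)\,|V_{t-1}(y)-\lambda|\,dy+\lambda\Big\|\int_S\nabla_xf(y|x)\,dy\Big\|_1\Big\},$$
$$\Gamma_0=0,\qquad\Gamma_t(x)=\rho_t(x)+\int_R\Gamma_{t-1}(y)f(y|x)\,dy .$$
To first order, $\frac\delta2\rho_t$ is the margin created in one step and $\frac\delta2\Gamma_t$ is the accumulated margin. Finally, set
$$\varsigma_t^2(x)=\mathrm{Var}\big[V_{t-1}(Y)\mid X=x\big],\qquad\sigma_*^2=\frac{2d\log(1/h_{\mathsf x})}{(4\pi)^{d/2}\,nh_{\mathsf x}^d}.$$

**Theorem 3.4 (Sharp Threshold).** Fix $f\in\mathcal F_2$, a finite $k\ge2$ and $\gamma\in(0,1)$. Suppose that $nh_{\mathsf x}^dh_{\mathsf y}^d\to\infty$ and $h_{\mathsf x}^2=o(\sigma)$. Suppose also that $\nabla V_1\not\equiv0$ on $R$ or that $\liminf\tau>0$. Define
$$\delta^*=2\sigma_*\sup_{x\in R}\frac{\varsigma_k(x)}{\Gamma_k(x)-\|\nabla V_k(x)\|_1}.$$
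Then $\delta^*\asymp\sigma/(1+\tau)$. The probability that the plug-in IMDP is sound at horizon $k$ tends to one if $\delta\ge(1+\gamma)\delta^*$, and to zero if $\delta\le(1-\gamma)\delta^*$.

The bandwidth conditions hold for Scott's order $h_{\mathsf x}\asymp h_{\mathsf y}\asymp n^{-1/(4+d)}$ when $d\le3$.

## 4 THE COST OF CORRECT INTERVALS

In this section a *procedure* may know the specification, use randomisation, and choose each $X_i$ from the earlier observations. Its partition may depend on the data and may have any number of cells of any measurable shape.

**Theorem 4.1 (IMDPs That Contain the System).** Fix $s\ge1$, a finite $k\ge2$ and $\alpha\in(0,1)$. Let $r_n=(\log n/n)^{s/(2s+2d)}$.

**(a)** There is $c_\alpha>0$ such that, for large $n$ and every procedure, some $f\in\mathcal F_s$ satisfies
$$\mathbb P_f\big(\text{the IMDP contains }f\text{ and }\mathrm{gap}_k\le c_\alpha r_n\big)\le\alpha .$$

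**(b)** There is a procedure that, for large $n$ and every $f\in\mathcal F_s$, returns an IMDP containing $f$ with $\mathrm{gap}_k\le Cr_n$, with probability at least $1-1/n$.

The main difficulty in (a) is that a procedure could merge cells on which $V_{k-1}$ is nearly constant and estimate only their total probability. We construct systems for which a small gap forces every cell of $R$ to be small in all directions, although $V_t$ essentially depends on one coordinate.

For comparison, we record the classical sup-norm lower bound in the present setting.

**Proposition 4.2 (Arbitrary Methods).** Fix $s,k\ge1$ and $\alpha\in(0,1)$. There is $c_\alpha>0$ such that, for large $n$ and every procedure returning functions $\underline V,\overline V$, some $f\in\mathcal F_s$ satisfies
$$\mathbb P_f\Big(\underline V\le V_k\le\overline V\ \text{ and }\ \sup(\overline V-\underline V)\le c_\alpha(\log n/n)^{s/(2s+d)}\Big)\le\alpha .$$

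**Remark.** The rate in Corollary 3.3 is thus optimal among all verification methods, and no IMDP that contains the system attains it. The separation persists with three derivatives, because $\mathcal F_3\subset\mathcal F_2$ and $\frac2{4+d}>\frac3{6+2d}$.

## 5 CASE STUDIES

Both examples are analytical.

**Example 5.1 (Linear System).** Zhang et al. (2024) verify the planar system with
$$Y\mid X=x\ \sim\ \mathcal N(Ax,I),\qquad A=\begin{bmatrix}0.4&0.1\\0&0.5\end{bmatrix},$$
destination $[0,0.8]\times[0,0.4]$, obstacle $[1.2,2]\times[1.6,2]$ and $k=3$. Take $S=[0,2)^2$ and sample from a larger square, rescaled to $[0,1]^2$.

For bandwidths of Scott's order $n^{-1/6}$, Theorem 3.4 applies with $\tau\asymp1$ and $\delta^*\asymp n^{-1/3}\sqrt{\log n}$. With probability tending to one, a grid of size about $2\delta^*$ gives correct bounds of width $O(\delta^*)$ at every state. A grid four times finer gives an incorrect bound at some state.

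**Example 5.2 (Sample Sizes).** For $f\in\mathcal F_1$, a fixed horizon $k\ge2$ and fixed confidence, the sample sizes for accuracy $\epsilon$ have the following orders.

| Method | Samples |
|---|---|
| Empirical IMDP as prescribed by Zhang et al. (2024, Section 4.1) | $\epsilon^{-2-3d}$ |
| Best IMDP that contains the system | $\epsilon^{-2-2d}\log(1/\epsilon)$ |
| Plug-in IMDP of Corollary 3.3 | $\epsilon^{-2-d}\log(1/\epsilon)$ |
| Lower bound for any method | $\epsilon^{-2-d}\log(1/\epsilon)$ |

## 6 CONCLUSION

On a suitable grid, the plug-in IMDP supplies its own confidence margin and attains the optimal rate, which is out of reach for IMDPs that contain the system. The LC gives an upper limit on the grid size needed for accuracy, and our results add a lower limit needed for soundness.

The results are asymptotic. They assume a positive density and sampling beyond $S$. The constant $C_1$ is not evaluated, and $\delta^*$ depends on $f$, so choosing the grid from data remains open.

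---

# Supplementary Material

## A SUPPLEMENTARY OF SECTION 3

### A.1 Preparation for the Main Results

Write
$$h=h_{\mathsf x},\quad b=h_{\mathsf y},\quad\mu=nh^db^d,\quad\nu=\min\{1,\mu^{-1/2}\},\quad\beta=h\sigma+h^s .$$
Then $W=\delta\nu/h\to0$. Assumption 2 also gives $\sigma_*\asymp\sigma$ and $\sigma/\nu=\max\{\sigma,b^{d/2}\sqrt{\log n}\}\to0$.

An estimate holds *with high probability* (w.h.p.) if its failure probability is at most $n^{-A}$ for any prescribed $A$, with constants depending on $A$. Polynomially many such estimates hold simultaneously. A term is *negligible* if it is $O(n^{-A})$ for every $A$. All estimates are uniform in $x\in S$ and in the cells, of which there are at most $n^d+1$. Lemmas A.1–A.4 are also uniform in $f$.

Let $q_0$ be the exterior cell, and let $q_1,q_2,\dots$ be the other cells, with centres $z_j$. We also write $z_q$ for the centre of $q$. Put
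$$g_j(y)=\int_{q_j}\phi_b(y'-y)\,dy',\qquad\hat P_j(x)=\int_{q_j}\hat f(y|x)\,dy=\sum_iw_i(x)g_j(Y_i).$$
Note that $g_j\ge0$ and $\sum_{j\ge0}g_j=1$.

**Lemma A.1 (Weights).** W.h.p., $w_i(x)\le C\phi((X_i-x)/h)/(nh^d)$, and for each fixed multi-index $\alpha$ and $r\in\{1,2,4\}$,
$$\sum_i|\partial^\alpha w_i(x)|^r\Big(1+\frac{|X_i-x|^2}{h^2}\Big)\le Ch^{-r|\alpha|}(nh^d)^{1-r},\tag{3}$$
$$\sum_iw_i^2=\frac{1+o(1)}{(4\pi)^{d/2}nh^d},\qquad\sum_i(\partial_lw_i)^2=\frac{1+o(1)}{2(4\pi)^{d/2}nh^{d+2}}.\tag{4}$$
On the same event, every $F$ with $\|F\|_{C^s([0,1]^d)}\le C_f$ satisfies
$$\sum_i\partial^\alpha w_i(x)F(X_i)=\mathbf 1\{|\alpha|<s\}\,\partial^\alpha F(x)+O(h^{-|\alpha|}\beta).\tag{5}$$

*Proof.* Put $u_i=(X_i-x)/h$, and let $K$ be a polynomial times a positive power of $\phi$. Bernstein's inequality on a polynomially fine net of $S$ gives, w.h.p.,
$$\frac1{nh^d}\sum_iK(u_i)=\int K+O(\sigma).\tag{6}$$
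The boundary of $[0,1]^d$ has a negligible effect because $S$ stays away from it.

Let $p(x)=n^{-1}\sum_i\phi_h(x-X_i)$. By (6), $\partial^\alpha(p-1)=O(\sigma h^{-|\alpha|})$. Since $w_i=\phi(u_i)/(nh^dp)$, Leibniz's rule gives
$$|\partial^\alpha w_i|\le Ch^{-|\alpha|}(nh^d)^{-1}(1+|u_i|^2)^{|\alpha|}\phi(u_i).$$
This and (6) prove (3). Equation (4) follows from (6), the identity $\partial_lw_i=w_i(u_{il}/h-\partial_lp/p)$, and $\int\phi^2=2\int u_l^2\phi^2=(4\pi)^{-d/2}$.

For (5), expand $F$ at $x$ to order $s-1$. By (3), the remainder contributes $O(h^{s-|\alpha|})$. The other terms are evaluated by differentiating the identities
$$\sum_iw_i=1,\qquad\sum_iw_iX_i=x+h^2\nabla\log p,$$
and using $h^2\partial^\alpha\nabla\log p=O(h^{1-|\alpha|}\sigma)$. ∎

From now on we condition on $X_1,\dots,X_n$ in this event. Expectations are over the independent variables $Y_i$.

**Lemma A.2 (Concentration).** Let $a_j\in[-1,1]$ be deterministic. W.h.p., for all $x\in S$, both $\sum_ja_j\partial^\alpha\hat P_j(x)$ and $\sum_ja_j|\partial^\alpha\hat P_j(x)|$ are within $C\sigma h^{-|\alpha|}$ of their expectations.

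*Proof.* Since $\sum_jg_j=1$, changing $Y_i$ changes either sum by at most $2|\partial^\alpha w_i(x)|$. McDiarmid's inequality and (3) give the claim for fixed $x$. By (3), the sums and their expectations have Lipschitz constants polynomial in $n$, so a net gives the claim for all $x$. ∎

**Lemma A.3 (Moments).** For $j\ge1$, let $\hat f_j=\delta^{-d}\hat P_j$.

**(a)** $\mathbb E\hat f_j(x)=f(z_j|x)+O(\beta)$.

**(b)** $c\nu/h\le\mathbb E|\partial_l\hat f_j(x)|\le C(\nu/h+L)$.

**(c)** $\mathbb E|\partial^\alpha\hat f_j(x)|\le Ch^{-|\alpha|}(\nu+\beta)$ for $|\alpha|\ge2$.

**(d)** If $s=2$ and $\mu\to\infty$, then $\mathbb E\nabla\hat f_j(x)=\nabla_xf(z_j|x)+o(1)$ and $\mathbb E\|\nabla\hat f_j(x)\|_1=G(x,z_j)+o(1+\tau)$.

*Proof.* The function $K_j=\delta^{-d}g_j$ is the uniform density on $q_j$ convolved with $\phi_b$. It is symmetric about $z_j$, bounded by $b^{-d}$, and negligible outside $[0,1]^d$.

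*Means.* Up to a negligible term, $\mathbb EK_j(Y_i)=F_j(X_i)$, where
$$F_j(x)=\int_{[0,1]^d}K_j(y)f(y|x)\,dy=f(z_j|x)+O(b^s).$$
We have $\|F_j\|_{C^s}\le C_f$ and $|\partial_lF_j|\le L$. When $s=2$, also $\nabla F_j=\nabla_xf(z_j|x)+O(b)$. Thus (5) gives (a), the first part of (d), and $\mathbb E\partial^\alpha\hat f_j=O(h^{-|\alpha|}\beta)$ for $|\alpha|\ge2$. Since $\sum_i\partial_lw_i=0$, (3) gives $|\mathbb E\partial_l\hat f_j|\le CL$ up to a negligible term.

*Upper bounds.* Since $\delta=o(b)$,
$$\mathrm{Var}\,K_j(Y_i)=(1+o(1))(4\pi)^{-d/2}b^{-d}f(z_j|X_i),\qquad\mathbb EK_j(Y_i)^4\le Cb^{-3d}.$$
Let $N_\alpha=\partial^\alpha\hat f_j-\mathbb E\partial^\alpha\hat f_j$. By (3), the triangle inequality gives $\mathbb E|N_\alpha|\le Ch^{-|\alpha|}$, and the variance bound gives $\mathbb E|N_\alpha|\le Ch^{-|\alpha|}\mu^{-1/2}$. This proves (c) and the upper bound in (b).

*Lower bound.* Write $N$ for the centred version of $\partial_l\hat f_j$. By (3), (4) and $f(z_j|X_i)=f(z_j|x)+O(|X_i-x|)$,
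$$\mathbb EN^2=(1+o(1))\,\tau^2f(z_j|x)\asymp h^{-2}\mu^{-1}.$$
The fourth moments of the independent summands of $N$ total at most $Ch^{-4}\mu^{-3}$. Hence $\mathbb EN^4\le Ch^{-4}(\mu^{-2}+\mu^{-3})$, and Hölder's inequality gives
$$\mathbb E|N|\ge\frac{(\mathbb EN^2)^{3/2}}{(\mathbb EN^4)^{1/2}}\ge\frac c{h(1+\sqrt\mu)}\ge\frac{c\nu}{2h}.$$
For every constant $m$, we have $\mathbb E|m+N|\ge\max\{|m|,\mathbb E|N|-|m|\}\ge\frac12\mathbb E|N|$. This completes (b).

*Gaussian limit.* If $\mu\to\infty$, the fourth-moment Lyapunov ratio of $N$ is $O(1/\mu)$. So $N/\sqrt{\mathbb EN^2}$ converges to $Z$ in distribution along any sequence of points, cells and designs. Its second moment is one, so it also converges in the 1-Wasserstein distance. Since $|m+\cdot|$ is 1-Lipschitz for every $m$, (d) follows. ∎

For a cell $q\subset R$ and $v\in[0,1]^Q$, define
$$r_j=\frac\delta2\|\nabla\hat P_j(z_q)\|_1,\qquad m_q(v)=\min_{\lambda\in[0,1]}\sum_{j\ge0}r_j|v_j-\lambda| .$$

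**Lemma A.4 (One Step of the IMDP).** W.h.p., uniformly over $q\subset R$ and $v\in[0,1]^Q$,
$$\max_{\theta\in\Theta_q}\theta\cdot v=\hat P(z_q)\cdot v+m_q(v)+o(W+\beta).\tag{7}$$
The minimum has the same expansion with $-m_q(v)$ in place of $m_q(v)$. Moreover,
$$\sum_jr_j\le C(W+L\delta),\qquad\sum_j\big(P_{up}(q,q_j)-P_{lo}(q,q_j)\big)\le C(W+\delta).\tag{8}$$
If $v=1$ on $D$ and $v=0$ on $O$, then $m_q(v)\ge cW$.

*Proof.* Every smooth function $F$ on $q$ satisfies
$$\sup_qF-\inf_qF\le2\sum_{0\ne\alpha\in\{0,1\}^d}\delta^{|\alpha|-d}\int_q|\partial^\alpha F|.\tag{9}$$
To see this, let $A_l$ average over the $l$-th coordinate. The operator $I-A_l$ integrates $\partial_lF$ along that coordinate against a kernel bounded by one. Expanding $I=\prod_l(A_l+(I-A_l))$ gives (9).

For $2\le|\alpha|\le d+1$, Lemmas A.2 and A.3(c) give
$$\sup_{x\in S}\sum_{j\ge0}|\partial^\alpha\hat P_j(x)|\le Ch^{-|\alpha|}(\nu+\beta).$$
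The exterior cell is included because $\partial^\alpha\hat P_0=-\sum_{j\ge1}\partial^\alpha\hat P_j$.

The affine Taylor polynomial of $\hat P_j$ at $z_q$ has extreme values $\hat P_j(z_q)\pm r_j$ on $q$. Its remainder is at most $\frac\delta2\sum_l(\sup_q\partial_l\hat P_j-\inf_q\partial_l\hat P_j)$. Apply (9) to each $\partial_l\hat P_j$ and sum over $j$. The interval endpoints then differ from $\hat P_j(z_q)\pm r_j$ by a total of at most
$$C(\delta/h)^2(\nu+\beta).$$
This is both $o(W+\beta)$ and $O(W+\delta)$. Equation (7) now follows from (2), and (8) follows from Lemmas A.2 and A.3(b).

The same two lemmas give $\sum_{q_j\subset D}r_j\ge c\delta\nu/h-C\delta\sigma/h\ge cW/2$, and likewise for $O\cap S$. Since $|1-\lambda|+|\lambda|\ge1$, the last claim follows. ∎

Let $v_t$ be the deterministic vector with entries $V_t(z_j)$ for $j\ge1$ and $0$ for $j=0$. Define
$$\xi_t(x)=\hat P(x)\cdot v_{t-1}-\mathbb E\big[\hat P(x)\cdot v_{t-1}\big].$$
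On each block, $V_t$ has $C^s$ norm bounded independently of $t$. Lemma A.3(a), the midpoint rule and Lemma A.2 therefore give, w.h.p.,
$$\hat P(x)\cdot v_{t-1}=V_t(x)+\xi_t(x)+O(\beta)\ \text{ on }R,\qquad|\xi_t|+h|\nabla\xi_t|\le C\sigma\ \text{ on }S.\tag{10}$$
This holds for all $t\geq1$ at once. For $t\le n+1$ we use a union bound, and for larger $t$ we use (3) and $\|V_{t-1}-V_n\|_\infty\le(1-c_f\mathrm{Vol}(D))^n$.

The same argument applies to any deterministic $F$ that is uniformly bounded and uniformly Lipschitz on each block. It gives, w.h.p.,
$$\sum_{j\ge1}\hat P_j(x)F(z_j)=\int_SF(y)f(y|x)\,dy+o(1).\tag{11}$$

The next lemma shows that the error from earlier steps averages out, and evaluates the largest error in the last step.

**Lemma A.5 (Sampling Error).** Fix $f$ and $t\ge1$.

**(a)** $\max_{q\subset R}\sum_{j\ge1}\hat P_j(z_q)|\xi_t(z_j)|=o_P(\sigma)$.

**(b)** Let $\kappa$ be a deterministic function on $R$, possibly depending on $n$, with $c\le\kappa\le C$ and Lipschitz constant at most $C$ on each block. Then
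$$\max_{q\subset R}\kappa(z_q)|\xi_t(z_q)|=(1+o_P(1))\,\sigma_*\sup_R\kappa\varsigma_t .$$

*Proof.* Write $\xi_t=\sum_iw_i\varepsilon_i$, where $\varepsilon_i=\zeta(Y_i)-\mathbb E\zeta(Y_i)$ and $\zeta=\sum_j(v_{t-1})_jg_j\in[0,1]$. Put $\ell=h\log n$. By Lemma A.1, the samples with $|X_i-x|>\ell$ have negligible total weight at $x$.

**(a)** Let $T=\delta^d\sum_{j\ge1}|\xi_t(z_j)|$. By (4), $\mathbb ET\le C(nh^d)^{-1/2}$, so $T=o_P(\sigma)$. Fix $x=z_q$, and set
$$I=\{i:|X_i-x|\le\ell\},\qquad J=\{j\ge1:|z_j-x|>2\ell\}.$$
By Lemmas A.2 and A.3(a), the cells $j\ge1$ outside $J$ have total $\hat P(x)$-mass $O(\ell^d+\sigma)$ w.h.p. By (10), they contribute $o(\sigma)$.

For $j\in J$, we may replace $\hat P_j(x)$ and $\xi_t(z_j)$, at negligible cost, by
$$P'_j=\sum_{i\in I}w_i(x)g_j(Y_i),\qquad\xi'_j=\sum_{i\notin I}w_i(z_j)\varepsilon_i .$$
These two families are independent. Conditionally on $\xi'$, Hoeffding's inequality and $\mathbb Eg_j(Y_i)\le C\delta^d$ give, w.h.p.,
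$$\sum_{j\in J}P'_j|\xi'_j|\le C\delta^d\sum_{j\in J}|\xi'_j|+C\sigma\max_{j\in J}|\xi'_j|\le CT+C\sigma^2 .$$
A union bound over $q$ proves (a).

**(b)** The function $\zeta$ converges uniformly to $V_{t-1}$ outside the $\sqrt b$-neighbourhood of the block faces. This neighbourhood has probability $o(1)$, so $\mathrm{Var}\,\varepsilon_i=\varsigma_t^2(X_i)+o(1)$. The function $\varsigma_t^2$ is Lipschitz. It is also bounded below, since $D$ and $O$ both have probability at least $c$. Hence (3) and (4) give
$$\mathrm{Var}\,\xi_t(x)=(1+o(1))\frac{\sigma_*^2\,\varsigma_t^2(x)}{2d\log(1/h)}.$$
Each summand of $\xi_t(x)$ is $O(1/(nh^d))$.

Fix $\gamma\in(0,1)$. For large $n$, Bernstein's inequality gives
$$\mathbb P\big(|\xi_t(x)|>(1+\gamma)\sigma_*\varsigma_t(x)\big)\le2h^{d(1+\gamma)}.$$
Take a union bound over a net of spacing $h/\log n$ in each block of $R$. By (10), passing from the net to all points costs $O(\sigma/\log n)$. This proves the upper bound.

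For the lower bound we use Kolmogorov's converse inequality (Ledoux and Talagrand, 1991, Lemma 8.1). It states that for each $\gamma>0$ there is $K$ with the following property. A sum of independent centred variables bounded by $a$, with total variance $v$, exceeds $y$ with probability at least $\exp(-(1+\gamma)y^2/(2v))$ whenever $K\sqrt v\le y\le v/(Ka)$.

There is a ball in $R$, of radius independent of $n$, on which $\kappa\varsigma_t\ge(1-\gamma)\sup_R\kappa\varsigma_t$. It contains at least $c_\gamma\ell^{-d}$ cell centres at mutual distance greater than $2\ell$. At each such centre $x$, restrict the sum $\xi_t(x)$ to the samples with $|X_i-x|\le\ell$. The change is negligible, and the restricted sums are independent. For large $n$, each exceeds $(1-\gamma)\sigma_*\varsigma_t(x)$ with probability at least $h^{d(1-\gamma)}$. Since $\ell^{-d}h^{d(1-\gamma)}\to\infty$, at least one does so with probability tending to one. As $\gamma$ is arbitrary, (b) follows. ∎

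### A.2 Proofs of the Main Theorems in Section 3

#### A.2.1 The Proof of Theorem 3.1

**(a)** By (8) and (11), every feasible distribution gives mass at least $c_f\mathrm{Vol}(D)/2$ to $D$. The claim follows from (1) and (8).

**(b)** Let $c_0$ be the constant in the lower bound on $m_q$ in Lemma A.4. We first show that, for large enough $C_1$,
$$P^t_{up}\ge v_t+\tfrac12c_0W\,\mathbf 1_R\qquad(t\ge1).\tag{12}$$
We have $P^0_{up}=v_0$. Suppose that $P^{t-1}_{up}\ge v_{t-1}$. For $q\subset R$, monotonicity, (7) and (10) give
$$P^t_{up}(q)\ge\max_{\theta\in\Theta_q}\theta\cdot v_{t-1}\ge V_t(z_q)-C(\sigma+h^s)+(c_0-o(1))W .$$
This proves (12) by induction, with constants independent of $t$.

Now let $k\ge2$ and $x\in q\subset R$. By construction, $\hat P(x)\in\Theta_q$. Using (12) at $t=k-1$, followed by (10) and (11), we obtain
$$P^k_{up}(q)\ge\hat P(x)\cdot P^{k-1}_{up}\ge V_k(x)-C(\sigma+h^s)+\tfrac14c_0c_f\mathrm{Vol}(R)\,W .$$
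The right side is at least $V_k(x)$ when $C_1$ is large. The proof for $P^k_{lo}$ is symmetric, and $k=\infty$ follows by taking limits. ∎

#### A.2.2 The Proof of Theorem 3.2

For $q\subset R$, put $\Delta_t(q)=P^t_{up}(q)-V_t(z_q)-\xi_t(z_q)$, with $\Delta_0=\xi_0=0$. Since (7) is uniform in $v$, it applies to $v=P^{t-1}_{up}$. Together with (10) and Lemma A.5(a), it gives, uniformly in $q$ and for $1\le t\le k$,
$$\Delta_t(q)=m_q(P^{t-1}_{up})+\sum_{q_j\subset R}\hat P_j(z_q)\Delta_{t-1}(q_j)+O(h^s)+o_P(W+\sigma).\tag{13}$$
By (8) and induction,
$$\max_q|\Delta_t(q)|\le C(W+L\delta+h^s)+o_P(W+\sigma).\tag{14}$$
The same bound holds with $P_{lo}$ in place of $P_{up}$. Thus both bounds of the IMDP lie within $(Cc_1+o_P(1))\sigma$ of $V_k(z_q)+\xi_k(z_q)$.

By Lemma A.5(b) with $\kappa=1$, some cell has $|\xi_k(z_q)|\ge c\sigma$ with probability tending to one. If $c_1$ is small, both bounds at that cell lie strictly on the same side of $V_k(z_q)$. ∎

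#### A.2.3 The Proof of Corollary 3.3

Here $\sigma=h^s$, so $C_1(\sigma+h^s)\le W\le4C_1h^s$. For $(s,d)\ne(2,1)$,
$$\delta_n=\max\big\{h^{1+s},\ h^{1+d/2}(\log n)^{(2-d)/4}\big\}=O(h^s).$$
For $(s,d)=(2,1)$, the stated bandwidth gives $\delta_n=h^2\log^{5/2}n$. In both cases, Assumption 2 holds for large $n$, with $\eta$ depending only on $s$ and $d$. Theorem 3.1 completes the proof. ∎

#### A.2.4 The Proof of Theorem 3.4

Put $H=\Gamma_k-\|\nabla V_k\|_1$. The functions $\rho_t$, $\Gamma_t$ and $H$ have suprema and Lipschitz constants $O(1+\tau)$.

We first show that $H\asymp1+\tau$. For $x\in R$ and every $\lambda$,
$$\nabla V_t(x)=\int_S(V_{t-1}(y)-\lambda)\nabla_xf(y|x)\,dy+\lambda\int_S\nabla_xf(y|x)\,dy .$$
Since $G\ge\|\nabla_xf\|_1$, this gives $\rho_t\ge\|\nabla V_t\|_1$. Since $G\ge c\tau$, and both $D$ and $O\cap S$ have positive volume, also $\rho_t\ge c\tau$. As $k\ge2$,
$$H(x)\ge\int_R\Gamma_{k-1}(y)f(y|x)\,dy\ge c\int_R\rho_1\ge c\Big(\tau+\int_R\|\nabla V_1\|_1\Big).$$
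By hypothesis, the last expression is at least $c(1+\tau)$, where $c$ may now depend on $f$ and on $\liminf\tau$. Hence $H\asymp1+\tau$ and $\delta^*\asymp\sigma/(1+\tau)$.

Let $e_n=\sigma+\delta(1+\tau)$. Since $\mu\to\infty$, we have $W\asymp\delta\tau$ and $\sigma/h=o(\tau)$. Apply Lemma A.2 with $\lambda$ on a grid of spacing $1/n$. Lemma A.3(d) and Riemann summation then give, uniformly in $\lambda\in[0,1]$ and in $q$,
$$\sum_{j\ge1}r_j|V_{t-1}(z_j)-\lambda|=\frac\delta2\int_SG(z_q,y)|V_{t-1}(y)-\lambda|\,dy+o_P(e_n).$$
Since $\nabla\hat P_0=-\sum_{j\ge1}\nabla\hat P_j$, the same lemmas give
$$r_0=\frac\delta2\Big\|\int_S\nabla_xf(y|z_q)\,dy\Big\|_1+o_P(e_n).$$
Therefore $m_q(v_{t-1})=\frac\delta2\rho_t(z_q)+o_P(e_n)$.

By (10) and (14), $\|P^{t-1}_{up}-v_{t-1}\|_\infty=o_P(1)$. By (8), it follows that $m_q(P^{t-1}_{up})=m_q(v_{t-1})+o_P(e_n)$. Insert this into (13), and apply (11) to $F=\mathbf 1_R\Gamma_{t-1}/(1+\tau)$. Induction gives $\Delta_t(q)=\frac\delta2\Gamma_t(z_q)+o_P(e_n)$. The lower bound of the IMDP has the same expansion with $-\Gamma_t$.

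On $q$, the extreme values of $V_k$ are $V_k(z_q)\pm\frac\delta2\|\nabla V_k(z_q)\|_1+O(\delta^2)$. Hence, uniformly over $q\subset R$,
$$\min\Big\{P^k_{up}(q)-\sup_qV_k,\ \inf_qV_k-P^k_{lo}(q)\Big\}=\frac\delta2H(z_q)-|\xi_k(z_q)|+o_P(e_n).$$
The IMDP is sound exactly when the left side is nonnegative for every $q$. Divide by $H(z_q)$, minimise over $q$, and apply Lemma A.5(b) with $\kappa=(1+\tau)/H$. The result is
$$\tfrac12(\delta-\delta^*)+o_P(\delta+\delta^*),$$
which proves both assertions. ∎

## B SUPPLEMENTARY OF SECTION 4

### B.1 Preparation for the Main Results

The first lemma bounds the chance of guessing many signs in a product family without a single error.

**Lemma B.1.** Let $f_0$ be a conditional density with $f_0\ge c_f$ on $[0,1]^{2d}$. Let $\Phi_1,\dots,\Phi_M$, $M\ge2$, have disjoint supports in $[0,1]^{2d}$, with $|\Phi_m|\le1$ and $\int\Phi_m(x,y)\,dy=0$. For $\epsilon\le c_f/2$, put
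$$f_\omega=f_0+\epsilon\sum_m\omega_m\Phi_m,$$
where $\omega$ is uniform on $\{\pm1\}^M$. Suppose that a procedure draws $n$ samples from $f_\omega$, then names at least $M/2$ indices and a sign for each. The probability that all its signs are correct is at most
$$\frac{C(1+n\epsilon^2/M)}{\log M}+e^{-\sqrt M/8}.$$

*Proof.* Put $u_m=\epsilon\Phi_m/f_0$. The likelihood is proportional to $\prod_m\prod_i(1+\omega_mu_m(X_i,Y_i))$, because the supports are disjoint and the sampling rule contributes a factor free of $\omega$. The signs are therefore independent under the posterior, with log-odds
$$\Lambda_m=\sum_i\log\frac{1+u_m(X_i,Y_i)}{1-u_m(X_i,Y_i)}.$$
Each summand is $2u_m+O(u_m^2)$, and $\int u_mf_0\,dy=0$. Given $\omega$, the past and $X_i$, its mean and second moment are thus both $O(\int u_m^2f_0\,dy)$.

Let $\lambda_m=\mathbb E\sum_i\int u_m^2(X_i,y)f_0(y|X_i)\,dy$. Then $\sum_m\lambda_m\le n\epsilon^2/c_f$. Splitting $\Lambda_m$ into its drift and a martingale gives
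$$\mathbb E|\Lambda_m|\le C(\lambda_m+\sqrt{\lambda_m})\le C(1+\lambda_m).$$
By Markov's inequality, more than $M/4$ indices have $|\Lambda_m|>\frac12\log M$ with probability at most $C(1+n\epsilon^2/M)/\log M$.

Otherwise, at least $M/4$ of the named signs are each wrong with posterior probability at least $1/(2\sqrt M)$. By independence, they are all correct with posterior probability at most $e^{-\sqrt M/8}$. ∎

We now construct a system whose cells cannot be merged. Fix a block $B\subset R$. Choose a smooth function $\chi_0$, supported in the interiors of one block of $D$ and one block of $O$, with $\int\chi_0=0$ and $\int_D\chi_0=1$. Since monomials are linearly independent, there are smooth functions $\chi_1,\dots,\chi_d$, supported in the interior of $B$, with
$$\int\chi_l(y)\,y_1^r\,dy=\mathbf 1\{r=l+1\}\qquad(0\le r\le d+1).\tag{15}$$
On $[0,1]^{2d}$, set
$$f_0(y|x)=\frac12+\gamma x_1\chi_0(y)+\gamma\sum_{l=1}^dx_l\chi_l(y).$$
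Place the remaining mass $1/2$ outside $[0,1]^d$, independently of $x$. Fix $\gamma>0$ so small that the bounds in Assumption 1 hold strictly.

By (15), each $\chi_l$ with $l\ge1$ annihilates affine functions of $y_1$. By induction, the satisfaction probability under $f_0$ equals $\gamma x_1+a_t$ on $R$ for $t\ge1$, with constants $a_t$. Suppose that $f$ agrees with $f_0$ outside $[0,1]^{2d}$ and that $|f-f_0|\le\epsilon$. Then its satisfaction probabilities obey
$$|V_t(x)-\gamma x_1-a_t|\le t\epsilon\qquad(x\in R,\ t\ge1).\tag{16}$$

**Lemma B.2 (Small Gaps Force Small Cells).** Let $k\ge2$. If an IMDP contains such an $f$, then every cell $q\subset R$ has diameter at most $C(\mathrm{gap}_k+\epsilon)$.

*Proof.* Write $e=\mathrm{gap}_k+\epsilon$. By soundness and (16), the first coordinate varies by at most $Ce$ on each cell of $R$.

Choose a point $y^j$ in each cell $q_j$, and put $v_j=V_{k-1}(y^j)$ and $t_j=y^j_1$. Soundness at horizon $k-1$ gives $P^{k-1}_{lo}\le v\le P^{k-1}_{up}$. Therefore
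$$\mathrm{gap}_k\ge(\theta-\theta')\cdot v\qquad\text{for all }q\subset R\text{ and }\theta,\theta'\in\Theta_q.\tag{17}$$

Fix $x,x'\in q\subset R$, and let $d_j=\int_{q_j}(f(y|x)-f(y|x'))\,dy$. The transition vectors from $x$ and $x'$ both lie in $\Theta_q$. Since the constraints are intervals, $\Theta_q$ contains every distribution that lies coordinatewise between these two vectors. Apply (2) around their midpoint, with $r_j^\pm=|d_j|/2$. Together with (17), this gives
$$\mathrm{gap}_k\ge\min_\lambda\sum_j|d_j|\,|v_j-\lambda| .$$
Now use (16) at $t=k-1\ge1$ and $\sum_j|d_j|\le2$. For some $t^*$,
$$\sum_{q_j\subset R}|d_j|\,|t_j-t^*|\le Ce .$$
We may take $t^*\in[0,1]$, since projecting onto this interval does not increase the sum.

Fix $l\le d$, and let $p(t)=t^{l+1}-(t^*)^{l+1}$. On $[0,1]$, we have $|p(t)|\le(d+1)|t-t^*|$, so $\sum_{q_j\subset R}d_jp(t_j)=O(e)$. On the other hand, $|y_1-t_j|\le Ce$ on each $q_j\subset R$, and (15) gives
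$$\sum_{q_j\subset R}d_jp(t_j)=\int_R\big(f(y|x)-f(y|x')\big)p(y_1)\,dy+O(e)=\gamma(x_l-x'_l)+O(e).$$
Thus $|x_l-x'_l|\le Ce$ for every $l$. ∎

### B.2 The Proof of Theorem 4.1

**(a)** Let $h=(\log n/n)^{1/(2s+2d)}$ and $\epsilon=c_0h^s$, where $c_0$ is a small constant chosen last. Fix a smooth function $\Psi$, supported in $[-\frac14,\frac14]^d$, with $0\le\Psi\le1=\Psi(0)$. Write $\Psi_a=\Psi((\cdot-a)/h)$.

Let $A$ be the set of $a\in h\mathbb Z^d$ for which $a+[-h/4,h/4]^d$ lies in the interior of $B$. Choose $\ell\in h\mathbb Z$ between one half and two thirds of the side of $B$, and put $A'=\{a'\in A:a'+\ell e_1\in A\}$. The sets $A'$ and $A'+\ell e_1$ are disjoint, and $|A|\asymp|A'|\asymp h^{-d}$. Define
$$\Phi_{a,a'}(x,y)=\Psi_a(x)\big(\Psi_{a'+\ell e_1}(y)-\Psi_{a'}(y)\big),\qquad(a,a')\in A\times A'.$$
These $M\asymp h^{-2d}$ functions satisfy the conditions of Lemma B.1. For small $c_0$, every $f_\omega$ belongs to $\mathcal F_s$.

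Suppose that the IMDP contains the true density $f_\omega$ and that $\mathrm{gap}_k\le c_2\epsilon$, where $c_2\le1$ is fixed below. By Lemma B.2, every cell of $R$ has diameter at most $Cc_0h^s$. This is less than $h/2$ when $c_0$ is small.

The supports of the $\Psi_a$ are at least $h/2$ apart, so each cell meets at most one of them. Each probability $\int_{q'}f_{\omega'}(y|x)\,dy$ therefore depends on at most one coordinate of $\omega'$. It follows that
$$\mathcal C=\{\omega':\text{the IMDP contains }f_{\omega'}\}$$
is a subcube: each coordinate is either fixed or free.

Suppose that, for some $a$, at least half of the coordinates $(a,a')$ are free. Obtain $\omega^\pm\in\mathcal C$ from $\omega$ by setting these free coordinates to $\pm1$. The corresponding transition vectors $\theta^\pm$ from the point $x=a$ are both feasible.

Take $v$ as in the proof of Lemma B.2. By (16), $v_j=\gamma y_1+a_{k-1}+O(\epsilon)$ for all $y\in q_j\subset R$. Each free coordinate therefore contributes $2\epsilon h^d\|\Psi\|_1(\gamma\ell+O(\epsilon))$ to $(\theta^+-\theta^-)\cdot v$. By (17), for large $n$,
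$$\mathrm{gap}_k\ge\epsilon\,|A'|\,h^d\|\Psi\|_1(\gamma\ell-C\epsilon)\ge c_3\epsilon,$$
where $c_3>0$ does not depend on $c_0$ or $c_2$. This is impossible if $c_2=\min\{1,c_3/2\}$.

So $\mathcal C$ fixes at least $M/2$ signs, and they are correct because $\omega\in\mathcal C$. The set $\mathcal C$ is determined by the IMDP alone. Hence any procedure yields a sign-guessing rule that succeeds whenever the IMDP contains $f_\omega$ and $\mathrm{gap}_k\le c_2\epsilon$.

We have $n\epsilon^2/M\le Cc_0^2\log n$ and $\log M\ge c\log n$. By Lemma B.1, this event has probability at most $Cc_0^2+o(1)$ on average over $\omega$. For small $c_0$ and large $n$, some $\omega$ thus gives probability at most $\alpha$. This proves (a) with $c_\alpha=c_2c_0$.

**(b)** Sample the $X_i$ uniformly, so that $f$ is the joint density of $(X_i,Y_i)$. Let $\tilde f$ be the kernel density estimator in dimension $2d$, with a smooth compactly supported kernel of order $s$ and the bandwidth $h$ from part (a). On $S\times S$, its bias is $O(h^s)$. By Bernstein's inequality on a net, its largest fluctuation there is $O(\sqrt{\log n/(nh^{2d})})$ with probability at least $1-1/n$. Both terms are $O(r_n)$.

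Take a grid with $\delta\le r_n$. For $q'\subset S$, use the interval
$$\int_{q'}\tilde f(y|z_q)\,dy\ \pm\ Cr_n\mathrm{Vol}(q'),$$
and for the exterior use $1-\int_S\tilde f(y|z_q)\,dy\pm Cr_n$. Intersect each with $[0,1]$. For large $C$, this IMDP contains $f$ on the event above. The widths in each row total $O(r_n)$, so (1) proves (b). ∎

### B.3 The Proof of Proposition 4.2

Let $h=(\log n/n)^{1/(2s+d)}$ and $\epsilon=c_0h^s$, and define $A$ and $\Psi_a$ as above. Apply Lemma B.1 with $f_0=1/2$ on $[0,1]^{2d}$ and
$$\Phi_a(x,y)=\Psi_a(x)\chi_0(y)/\|\chi_0\|_\infty,\qquad a\in A .$$
For small $c_0$, every $f_\omega$ lies in $\mathcal F_s$. If $x^*\in B$ lies outside the supports of all $\Psi_a$, then
$$V_k(a)-V_k(x^*)=\epsilon\,\omega_a/\|\chi_0\|_\infty .$$
Valid bounds of width less than $\epsilon/\|\chi_0\|_\infty$ therefore reveal every sign, by comparison of their midpoints at $a$ and $x^*$. Here $M\asymp h^{-d}$ and $n\epsilon^2/M\le Cc_0^2\log n$. By Lemma B.1, such bounds are obtained with average probability at most $Cc_0^2+o(1)$, which is below $\alpha$ for small $c_0$ and large $n$. ∎
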